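\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Shor}{\mathcal{R}_{\mathrm{shor}}}
\newcommand{\zs}{z_{\mathrm{shor}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{One Minor Closes the SDP Gap of the \\ Trust Region Subproblem \\
with a Second Quadratic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abst\
ract}
We study the minimization of a nonconvex quadratic over the hollow ball
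$r\le\|x\|\le R$ intersected with one arbitrary quadratic inequality, a
problem that includes the two trust region subproblem. Its Shor semidefinite
programming (SDP) relaxation can have a gap. We prove that the gap always
closes when a single $2\times2$ minor, read off from an optimal Shor solution,
is required to vanish. This condition is nonconvex and depends on the
objective, but it reduces the problem exactly to a one-parameter family of
Shor relaxations. For normalized data, and with a tolerance $\epsilon$ on both
objective and constraints, we derive two consequences. First,
$O(\epsilon^{-1/2})$ Shor relaxations, each with one added linear cut, solve
the problem in every dimension $n$. Second, lower bounds that are valid with
margin $\epsilon$ have sum-of-squares certificates of size polynomial in $n$
and $\log(1/\epsilon)$. In complex variables, one $3\times3$ determinant
closes the gap for the hollow ball with two further constraints.
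\end{abstract}

\section{Introduction}

The {\em trust region subproblem (TRS)\/} of minimizing a quadratic over a ball
is solved exactly by one SDP, and the same holds for a hollow ball
\cite{SW95}. In this paper, we allow one more quadratic constraint:
\begin{equation}\label{equ:main}
z^*:=\min\{f(x): r\le\|x\|\le R,\ q(x)\le0\},
\end{equation}
where $x\in\R^n$, $n\ge2$, $0\le r\le R$, and
\[
f(x):=x^THx+2g^Tx,\qquad q(x):=x^TQx+2c^Tx+a .
\]
The symmetric matrices $H$ and $Q$ are arbitrary. We assume only that the
feasible set $\F$ is nonempty.

When $r=0$ and $q$ is convex, (\ref{equ:main}) is the {\em two trust region
subproblem\/} of Celis, Dennis, and Tapia \cite{CDT85}. Eltved and Burer
\cite{EB} studied the hollow ball with a second-order cone (SOC) constraint
$\|Jx-c_0\|\le b^Tx-a_0$ for $J=I$. They noted that no tight convex relaxation
was known, and that the restriction on $J$ was a limitation of their cuts.
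Problem (\ref{equ:main}) covers such a constraint, for any $J$, whenever
squaring it does not enlarge the feasible set. This holds, for example, if
$J^TJ\succ bb^T$ or if $b^Tx\ge a_0$ on the ball.

Define $\Phi(x):=(f(x),\|x\|^2,q(x))$ and its linearization
\[
\Phi(x,X):=\left(H\bullet X+2g^Tx,\ \tr(X),\ Q\bullet X+2c^Tx+a\right).
\]
We index vectors in $\R^3$ as $p=(p_0,p_1,p_2)$. The {\em Shor relaxation\/}
is $\zs:=\min\{\Phi_0(x,X):(x,X)\in\Shor\}$, where
\[
\Shor:=\{(x,X): X\succeq xx^T,\ r^2\le\Phi_1(x,X)\le R^2,\ \Phi_2(x,X)\le0\}
\]
is compact. Since the S-lemma fails for two constraints, $\zs<z^*$ can occur.

Much work has gone into this gap. It can be closed for a ball with one linear
constraint \cite{SZ03} and for two balls \cite{KOY23,Bur23}. For general $Q$,
it is reduced by SOCRLT constraints \cite{BA13}, by Kronecker-product
constraints \cite{Ans17}, and by the Lorentz separable cone \cite{BA26}, but
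without a guarantee of exactness. Anstreicher \cite{Ans24} obtained strong
computational results by repeatedly branching on eigenvectors of $X-xx^T$; see
also \cite{SBL10}. The gap has been characterized by Ai and Zhang \cite{AZ09},
and there are criteria for optimality or infeasibility based on copositivity
\cite{BO15} and on the topology of three quadrics \cite{Agr90,BD24}.
Polynomial-time algorithms are known \cite{Bie16,SNTI16}, but they rely on
algebraic methods rather than on strengthening $\Shor$.

We ask how much of the discarded condition $X=xx^T$ must be restored, and we
show that one equation is enough. For a unit vector $d$, define
$\kappa:=d^TQd$ and the affine functions
\begin{equation}\label{equ:uv}
v(x):=d^Tx,\qquad u(x):=d^T(Qx+c)-\kappa\,d^Tx .
\end{equation}
They span the derivatives of $\|x\|^2$ and $q(x)$ in the direction $d$. Let
$M_d(x,X)$ be the $2\times2$ matrix obtained from
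\[
\begin{pmatrix} v(x)^2 & v(x)u(x)\\ v(x)u(x) & u(x)^2\end{pmatrix}
\]
by replacing $xx^T$ with $X$. Clearly $\det M_d(x,xx^T)=0$. Our main result,
Theorem \ref{the:main}, says that if $\zs<z^*$, then any optimal Shor solution
has $\bar X-\bar x\bar x^T$ equal to a positive multiple of some $dd^T$, and
for this $d$,
\begin{equation}\label{equ:exact}
z^*=\min\{\Phi_0(x,X):(x,X)\in\Shor,\ \det M_d(x,X)=0\}.
\end{equation}
No constraint qualification or genericity is needed. The matrix $M_d(x,X)$ is
singular precisely when $(x,X)$ belongs to the Shor relaxation of
(\ref{equ:main}) restricted to some member of the pencil of hyperplanes
\begin{equation}\label{equ:pencil}
\cos\theta\; v(x)=\sin\theta\; u(x),\qquad -\pi/2\le\theta\le\pi/2 .
\end{equation}
So $z^*$ is the smallest Shor bound over this pencil. Each hyperplane removes
only one of the $n$ variables, and an individual restricted problem may still
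have a gap. The point is that none of the restricted bounds falls below $z^*$.

\begin{example}
Consider the instance $r=0$, $R=1$, $q(x)=3x_1^2+x_2^2-2$, and
$f(x)=-4x_1^2+2x_1x_2-2x_2^2+x_1+x_2$, for which $z^*=-4$; see \cite{BA13}. The
identity
\[
f(x)+2(\|x\|^2-1)+q(x)=(x_1+x_2+\tfrac12)^2-\tfrac{17}{4}
\]
shows $\zs\ge-4.25$. Equality holds at $\bar x=-(\frac14,\frac14)$ and
$\bar X=\bar x\bar x^T+\frac78dd^T$ with $d=(1,-1)/\sqrt2$. Here
$u(x)=(x_1+x_2)/\sqrt2$, so (\ref{equ:pencil}) consists of the lines through
the origin. On each such line one of the two constraints is redundant, also
after linearization, which confirms (\ref{equ:exact}).
\end{example}

Two ingredients of this result have precedents. The rank of
$\bar X-\bar x\bar x^T$ is known for the two trust region subproblem
\cite{AZ09}, and Chen et al.\ \cite{CAO17} enforce rank one through many
$2\times2$ minors within a branch-and-cut method. To our knowledge, it is new
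that one minor, computed once, always suffices.

The paper is organized as follows. Section \ref{sec:minor} proves
(\ref{equ:exact}). Section \ref{sec:applications} applies it to the lifted
convex hull, derives a disjunctive relaxation whose accuracy does not depend
on $n$, and treats complex variables. Section \ref{sec:certificates}
constructs sum-of-squares certificates of polynomial size. Section
\ref{sec:conclusions} discusses limitations and open questions.

\section{Closing the Gap with One Minor}\label{sec:minor}

In this section, we assume $\zs<z^*$. We fix an optimal Shor solution
$(\bar x,\bar X)$ and set $\bar p:=\Phi(\bar x,\bar X)$. The convex set
\[
K:=\{p\in\R^3: p_0<z^*,\ r^2\le p_1\le R^2,\ p_2\le0\}
\]
contains $\bar p$ and is disjoint from $\Phi(\R^n)$.

We use the exactness of TRS in the following known form; compare \cite{SZ03}.
All random vectors below take finitely many values.

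\begin{lemma}\label{lem:sphere}
Let $X\succeq xx^T$, and let $\psi$ be a strictly convex quadratic function.
Then there is a random vector $\xi$ such that $\E\xi=x$, $\E\xi\xi^T=X$, and
$\psi(\xi)$ is constant.
\end{lemma}

\begin{proof}
After an affine change of variables, $\psi$ is $\|\cdot\|^2$ plus a constant.
Write $X-xx^T=\sum_i s_ie_ie_i^T$ with unit vectors $e_i$ and $s_i\ge0$, and
let $s:=\sum_is_i$. If $s=0$, take $\xi=x$. Otherwise, the equation
$\|x+te_i\|^2=\|x\|^2+s$ has two roots $t$ with product $-s$. The mean-zero
distribution on these roots has variance $s$. Choose $i$ with probability
$s_i/s$, choose $t$ from this distribution, and set $\xi:=x+te_i$.
\end{proof}

\subsection{The branching direction}

By optimality, $\bar p$ is a boundary point of the convex set
$\{\Phi(x,X):X\succeq xx^T\}$. Hence, for some $\lambda\ne0$,
\begin{equation}\label{equ:L}
L(x):=\lambda^T(\Phi(x)-\bar p)\ge0\qquad\text{for all }x\in\R^n .
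\end{equation}
Let $\mathcal A$ be the zero set of $L$, which is an affine subspace. The next
proposition adapts facts from \cite{AZ09,Pol98} to our setting.

\begin{proposition}\label{pro:line}
We have $\lambda_0\ne0$, the set $\mathcal A$ is a line, and
$\bar X-\bar x\bar x^T$ is a positive multiple of $dd^T$, where $d$ is a unit
vector parallel to $\mathcal A$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:sphere} to $(\bar x,\bar X)$ with $\psi=\|\cdot\|^2$.
Since $\E L(\xi)=0$, the vector $\xi$ takes its values in
$\Sigma:=\{x\in\mathcal A:\|x\|^2=\bar p_1\}$. It is not constant because
$\bar p\notin\Phi(\R^n)$. So $\dim\mathcal A\ge1$. In particular, $\|x\|^2$ is
not constant on $\mathcal A$, and thus $(\lambda_0,\lambda_2)\ne0$.

If $\lambda_0=0$, then $q=\bar p_2$ on $\Sigma$, so $\Sigma\subseteq\F$. This
contradicts $\E f(\xi)<z^*$. Hence $\lambda_0\ne0$.

If $\dim\mathcal A\ge2$, then $\Sigma$ is connected. As $\E q(\xi)=\bar p_2$,
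some $x\in\Sigma$ has $q(x)=\bar p_2$. Then $L(x)=0$ forces $\Phi(x)=\bar p$,
which is impossible. So $\mathcal A$ is a line, and the covariance matrix of
$\xi$ has the stated form.
\end{proof}

We fix this $d$ and define $\kappa$, $u$, $v$ by (\ref{equ:uv}). Let
$h(x):=q(x)-\kappa\|x\|^2$. For $y\in d^\perp$ and $t\in\R$, the point
$x=y+td$ satisfies
\begin{equation}\label{equ:coords}
v(x)=t,\quad u(x)=u(y),\quad \|x\|^2=\|y\|^2+t^2,\quad h(x)=h(y)+2t\,u(y).
\end{equation}
Moreover, $L$ is a nonnegative quadratic that vanishes exactly on a line
parallel to $d$. So $L(y+td)=L(y)$, and $L$ is strictly convex on $d^\perp$
with a unique zero $\bar y$.

For $p\in\R^3$ and $y\in d^\perp$, define
\[
N(p,y):=\begin{pmatrix}
p_1-\|y\|^2 & \frac12(p_2-\kappa p_1-h(y))\\[2pt]
\frac12(p_2-\kappa p_1-h(y)) & u(y)^2
\end{pmatrix}.
\]
This matrix is affine in $p$ and quadratic in $y$. Suppose $\xi$ has moments
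$(x,X)$, let $y$ be its projection onto $d^\perp$, and let $p=\Phi(x,X)$.
Taking expectations in (\ref{equ:coords}) and (\ref{equ:L}) gives
\begin{equation}\label{equ:average}
M_d(x,X)=\E\,N(p,y),\qquad \E\,L(y)=\lambda^T(p-\bar p).
\end{equation}

\subsection{Exactness}

Call a pair $(p,y)\in\R^3\times d^\perp$ {\em compatible\/} if
$L(y)=\lambda^T(p-\bar p)$. The following proposition is the key step. It
carries positive definiteness from the Shor optimum to every compatible pair
that can be reached without meeting $\Phi(\R^n)$.

\begin{proposition}\label{pro:path}
Suppose $(p,y)$ is compatible and the segment $[\bar p,p]$ is disjoint from
$\Phi(\R^n)$. Then $N(p,y)\succ0$.
\end{proposition}

\begin{proof}
For $s\in[0,1]$, define
\[
p(s):=\bar p+s^2(p-\bar p),\qquad y(s):=\bar y+s(y-\bar y),\qquad
N_s:=N(p(s),y(s)).
\]
Since $L(y(s))=s^2L(y)$, each pair $(p(s),y(s))$ is compatible.

We claim that $N_s$ is never both positive semidefinite and singular.
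Otherwise, as its lower right entry is $u(y(s))^2$, there is $t\in\R$ with
\[
N_s=\binom{t}{u(y(s))}\binom{t}{u(y(s))}^T .
\]
By (\ref{equ:coords}), the point $x:=y(s)+td$ then has $\|x\|^2=p_1(s)$ and
$q(x)=p_2(s)$. Compatibility and $\lambda_0\ne0$ give $f(x)=p_0(s)$. So
$p(s)\in\Phi(\R^n)$, a contradiction.

Thus the smallest eigenvalue of $N_s$ never vanishes. It is nonnegative at
$s=0$, because (\ref{equ:average}) gives $N_0=M_d(\bar x,\bar X)\succeq0$. By
continuity, it is positive at $s=1$.
\end{proof}

We next average this inequality. The perturbation $\delta$ will be needed in
Section \ref{sec:rlt}.

\begin{proposition}\label{pro:average}
Let $X\succeq xx^T$ and $p=\Phi(x,X)$, and let $\delta\in\R^3$ satisfy
$\lambda^T\delta=0$. If the segment $[\bar p,p+\delta]$ is disjoint from
$\Phi(\R^n)$, then
\[
M_d(x,X)+\begin{pmatrix}
\delta_1&\frac12(\delta_2-\kappa\delta_1)\\[2pt]
\frac12(\delta_2-\kappa\delta_1)&0\end{pmatrix}\succ0 .
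\]
\end{proposition}

\begin{proof}
The identities (\ref{equ:average}) involve only the first two moments of $y$.
By Lemma \ref{lem:sphere}, applied in $d^\perp$ with $\psi=L$, we may therefore
assume that $L(y)$ is constant. Then $(p+\delta,y)$ is compatible for every
value of $y$. The displayed matrix equals $\E\,N(p+\delta,y)$, which is
positive definite by Proposition \ref{pro:path}.
\end{proof}

\begin{theorem}\label{the:main}
Suppose $\zs<z^*$, and let $(\bar x,\bar X)$ be any optimal Shor solution. Then
$\bar X-\bar x\bar x^T$ has rank one. If the unit vector $d$ spans its range,
then $M_d(x,X)\succ0$ for every $(x,X)\in\Shor$ with $\Phi_0(x,X)<z^*$.
Consequently, (\ref{equ:exact}) holds.
\end{theorem}

\begin{proof}
The rank is given by Proposition \ref{pro:line}. For $(x,X)$ as stated, the
segment $[\bar p,\Phi(x,X)]$ lies in $K$, so Proposition \ref{pro:average}
applies with $\delta=0$. Hence the minimum in (\ref{equ:exact}) is at least
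$z^*$. It is at most $z^*$ because $(x,xx^T)$ is feasible for each $x\in\F$.
\end{proof}

The proof also recovers a minimizer of (\ref{equ:main}) from a minimizer
$(x,X)$ of (\ref{equ:exact}). Lemma \ref{lem:sphere} produces at most $2(n-1)$
points $y$ compatible with $p=\Phi(x,X)$, and for one of them $N(p,y)$ is not
positive definite. At the first root $s\in(0,1]$ of $\det N_s$, the proof of
Proposition \ref{pro:path} yields a point whose image lies on $[\bar p,p]$.
This point is feasible with value at most $z^*$, and so it is optimal.

\section{Applications}\label{sec:applications}

In this section, we draw three consequences from the argument of Section
\ref{sec:minor}.

\subsection{The lifted convex hull}

The cuts of \cite{Ans17,BA13,EB} aim to approximate
$\G:=\conv\{(x,xx^T):x\in\F\}$. Theorem \ref{the:main} shows that one round of
disjunctions of the form (\ref{equ:pencil}), taken over all directions $d$,
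already gives $\G$.

\begin{corollary}
$\G=\bigcap_{\|d\|=1}\conv\{(x,X)\in\Shor:\det M_d(x,X)=0\}$.
\end{corollary}

\begin{proof}
Each set on the right contains $\G$. A point outside the compact convex set
$\G$ satisfies $\Phi_0(x,X)<z^*$ for some objective $(H,g)$. If this objective
has no gap, the point is outside $\Shor$. Otherwise, it is outside the set
indexed by the direction of Theorem \ref{the:main}.
\end{proof}

\subsection{A disjunction of RLT cuts}\label{sec:rlt}

We now replace the pencil by finitely many wedges. Here and in Section
\ref{sec:certificates}, we scale the data so that
\begin{equation}\label{equ:normal}
R=1,\qquad \|H\|,\ \|Q\|,\ \|g\|,\ \|c\|\le1,
\end{equation}
where matrix norms are spectral norms. As in \cite{Bie16}, accuracy is measured
in both the objective and the constraints. Define
\[
z^*(\epsilon):=\min\{f(x): r^2-\epsilon\le\|x\|^2\le1+\epsilon,\ q(x)\le\epsilon\}.
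\]
By compactness, $z^*(\epsilon)\to z^*$ as $\epsilon\downarrow0$. The convex set
\[
K_\epsilon:=\{p: p_0<z^*(\epsilon),\ r^2-\epsilon\le p_1\le1+\epsilon,\ p_2\le\epsilon\}
\]
is disjoint from $\Phi(\R^n)$.

Assume $\zs<z^*$. Since $L(y+td)$ does not depend on $t$, we have
\begin{equation}\label{equ:coeff}
\lambda_0\,d^THd+\lambda_1+\lambda_2\kappa=0,\qquad
\lambda_0\,d^T(Hy+g)+\lambda_2\,u(y)=0\quad(y\in d^\perp).
\end{equation}
Set $m:=\max\{1,|\lambda_2/\lambda_0|\}$ and $w:=mu$. By (\ref{equ:normal}) and
(\ref{equ:coeff}),
\begin{equation}\label{equ:wbound}
|w(y)|=\max\{|d^T(Qy+c)|,\ |d^T(Hy+g)|\}\le\|y\|+1 .
\end{equation}
Let $\ell_\theta:=\cos\theta\,v-\sin\theta\,w$. For an integer $k\ge1$, choose
the angles
\[
\theta_j:=\sgn(j)\,\frac\pi2\left(1-(1-|j|/k)^2\right),\qquad j=-k,\ldots,k .
\]
For $-k<j\le k$, let $\mathcal R_j$ be $\Shor$ with one added cut of RLT type,
namely the linearization of
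$\ell_{\theta_{j-1}}(x)\,\ell_{\theta_j}(x)\le0$. Let $z_k$ be the minimum of
$\Phi_0$ over the union of these $2k$ sets.

\begin{theorem}\label{the:rlt}
Assume (\ref{equ:normal}) and $\zs<z^*$, and let $\epsilon:=20/k^2$. Then
$z^*(\epsilon)-\epsilon\le z_k\le z^*$.
\end{theorem}

\begin{proof}
At any $x$, we can write $(v,w)=\rho(\sin\theta,\cos\theta)$ with $\rho\in\R$
and $|\theta|\le\pi/2$. Then $\ell_{\theta_j}=\rho\sin(\theta-\theta_j)$, so
$x$ satisfies at least one of the $2k$ inequalities. Hence $z_k\le z^*$.

Now suppose that $(x,X)\in\mathcal R_j$ and that $p:=\Phi(x,X)$ has
$p_0<z^*(\epsilon)-\epsilon$. Expectations refer to a random vector with
moments $(x,X)$. Let $\theta$ and $\omega$ be the midpoint and half-length of
$[\theta_{j-1},\theta_j]$. For some $i\in\{1,\ldots,k\}$,
\[
\omega=\frac{\pi(2i-1)}{4k^2},\qquad
\cos\theta\ge\frac2\pi\Big(\frac\pi2-|\theta|\Big)
=\frac{i^2+(i-1)^2}{2k^2}\ge\frac{(2i-1)^2}{4k^2}.
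\]
We have
$\ell_{\theta-\omega}\ell_{\theta+\omega}=\ell_\theta^2-\sin^2\omega\,(v^2+w^2)$.
Also, (\ref{equ:wbound}) and $\tr(X)\le1$ give $\E(v^2+w^2)\le4$. So the cut
implies
\begin{equation}\label{equ:upper}
\E\,\ell_\theta^2\le4\omega^2\le\frac{\pi^2}{k^2}\cos\theta .
\end{equation}

On the other hand, let
\[
\delta:=-\frac\epsilon2\,(d^THd,\,1,\,\kappa)
+\frac{\epsilon\,\sgn(\theta)}{2m}\,(-\lambda_2/\lambda_0,\,0,\,1).
\]
Then $\lambda^T\delta=0$ by (\ref{equ:coeff}), and
$\|\delta\|_\infty\le\epsilon$. Hence $p+\delta\in K_\epsilon$. Also
$\bar p\in K_\epsilon$, because $\bar p_0\le p_0$. Evaluating the matrix of
Proposition \ref{pro:average} at the vector $(\cos\theta,-m\sin\theta)$ gives
\[
\E\,\ell_\theta^2>\frac\epsilon2\cos\theta\,(\cos\theta+|\sin\theta|)
\ge\frac{10}{k^2}\cos\theta .
\]
This contradicts (\ref{equ:upper}), as $\pi^2<10$.
\end{proof}

\subsection{Three constraints in complex variables}

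Problems in power flow and signal processing are naturally posed in complex
variables, where the S-lemma holds for two constraints \cite{BE06} but fails
for three. Our argument gains one constraint there as well. Consider
\begin{equation}\label{equ:complex}
\min\{f(x): x\in\C^n,\ r\le\|x\|\le R,\ q_1(x)\le0,\ q_2(x)\le0\},
\end{equation}
where $q_i(x)=x^*Q_ix+2\operatorname{Re}(c_i^*x)+a_i$ with $Q_i$ Hermitian, and
$f$ has the same form. The Shor relaxation uses a Hermitian matrix
$X\succeq xx^*$. For a unit vector $d$, put $\kappa_i:=d^*Q_id$,
\[
u_0(x):=d^*x,\qquad u_i(x):=d^*(Q_ix+c_i)-\kappa_i\,d^*x\quad(i=1,2),
\]
and let $M_d(x,X)$ be the linearization of the real $3\times3$ matrix with
entries $\operatorname{Re}(\overline{u_i}\,u_j)$. When $X=xx^*$, this is the
Gram matrix of three vectors in $\C\cong\R^2$, so it is singular.

\begin{theorem}
Suppose (\ref{equ:complex}) is feasible and its Shor relaxation has a gap. For
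any optimal Shor solution, $\bar X-\bar x\bar x^*$ has rank one. If the unit
vector $d$ spans its range, then adding $\det M_d(x,X)=0$ closes the gap.
\end{theorem}

\begin{proof}
Let $\Phi:=(f,\|\cdot\|^2,q_1,q_2)$, and define $\bar p$, $K$, $\lambda$, $L$,
$\mathcal A$, $\xi$, and $\Sigma$ as in Section \ref{sec:minor}. Here
$\mathcal A$ is a complex affine subspace. Every pair with $X\succeq xx^*$
consists of the moments of a random vector in $\C^n$, and we apply Lemma
\ref{lem:sphere} to its real moments.

As before, $\xi$ is not constant. Suppose $\dim_\C\mathcal A\ge2$. On
$\mathcal A$, the homogenizations of the functions $\Phi_i-\bar p_i$ are
Hermitian forms in at least three variables, and they span a space of dimension
at most three. Their joint range on the unit sphere is therefore convex
\cite{AP79}. They have mean zero at $(1,\xi)$, so they have a common zero
$(x_0,x)\ne0$. Since $\|x\|^2=\bar p_1|x_0|^2$, we have $x_0\ne0$. Thus
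$\bar p\in\Phi(\C^n)$, a contradiction. So $\mathcal A$ is a complex line with
direction $d$.

On the circle $\Sigma$, each of $f,q_1,q_2$ agrees with a real affine function
on $\mathcal A$. If $\lambda_0=0$, the affine functions for $q_1$ and $q_2$ are
both constant along some chord through $\bar x$. One endpoint of this chord is
then feasible with value at most $\bar p_0$. Hence $\lambda_0\ne0$.

For $y\in d^\perp$, let $U(y)$ be the real $2\times2$ matrix whose rows are
$u_1(y),u_2(y)\in\R^2$. Let $h_i:=q_i-\kappa_i\|\cdot\|^2$ and
$\beta_i:=\frac12(p_{i+1}-\kappa_ip_1-h_i(y))$, and define
\[
N(p,y):=\begin{pmatrix}p_1-\|y\|^2&\beta^T\\ \beta&U(y)U(y)^T\end{pmatrix}.
\]
Then (\ref{equ:average}) holds. Suppose $N(p,y)$ is positive semidefinite and
singular. By the Schur complement, $U(y)t=\beta$ has a solution with
$\|t\|^2\le p_1-\|y\|^2$. Equality holds if $U(y)$ is invertible, and otherwise
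it can be arranged by adding a null vector of $U(y)$. If $(p,y)$ is compatible,
then $\Phi(y+td)=p$, where $t$ is read as a complex number. This is the only
further property of $N$ used in Proposition \ref{pro:path}. So the proofs of
that proposition, of Proposition \ref{pro:average} with $\delta=0$, and of
Theorem \ref{the:main} apply unchanged.
\end{proof}

\section{Certificates}\label{sec:certificates}

We return to (\ref{equ:main}) under the normalization (\ref{equ:normal}). For
$\gamma\in\R$, define
\[
\phi_0:=f-\gamma,\qquad \phi_1:=\|x\|^2-1,\qquad \phi_2:=r^2-\|x\|^2,\qquad
\phi_3:=q .
\]
Then $z^*>\gamma$ if and only if the system $\phi_0,\ldots,\phi_3\le0$ has no
solution. For $\gamma<\zs$, constant multipliers certify this. In this section,
we show that beyond $\zs$ it suffices to let the multipliers be polynomials in
the two functions $u$ and $v$.

For even $D$, let $\mathcal S_D$ be the cone of sums of squares of polynomials
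of the form
\[
\pi_0(u,v)+\pi_1(u,v)\,x_1+\cdots+\pi_n(u,v)\,x_n,\qquad \deg\pi_j\le D/2 .
\]
This cone is described by a positive semidefinite matrix of order $O(nD^2)$.
General sums of squares of the same degree need order
$\binom{n+D/2+1}{n}$.

\begin{theorem}\label{the:sos}
Assume (\ref{equ:normal}), $0<\epsilon\le1$, and
$\zs\le\gamma<z^*(\epsilon)-\epsilon$. Let $u,v$ correspond to the direction of
Theorem \ref{the:main}. Then there are bivariate sums of squares
$\sigma_0,\ldots,\sigma_3$ of degree at most $D=O(n^6\log^3(n/\epsilon))$ such
that
\begin{equation}\label{equ:cert}
\sum_{i=0}^3\sigma_i(u(x),v(x))\,\phi_i(x)-1\in\mathcal S_D .
\end{equation}
The implied constant is absolute.
\end{theorem}

Clearly (\ref{equ:cert}) proves $z^*>\gamma$, and finding it is an SDP
feasibility problem of size polynomial in $n$ and $\log(1/\epsilon)$. Every
$\gamma\in[\zs,z^*)$ satisfies the hypothesis for some $\epsilon$.

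The proof finds multipliers on each hyperplane of the pencil and then makes
them polynomial. We treat the second step first. Let $b_1,\ldots,b_{n+1}$ be an
orthonormal basis of $\R^{n+1}$, and let $G_0,\ldots,G_3$ be symmetric matrices
of order $n+1$ and norm at most $4$. For $\mu\in\R^4$, define
\begin{align*}
B(\alpha,\beta)&:=\begin{pmatrix}\alpha b_1+\beta b_2&b_3&\cdots&b_{n+1}\end{pmatrix},
\qquad B_\theta:=B(\cos\theta,\sin\theta),\\
A(\theta,\mu)&:=\Diag\Big(B_\theta^T\big(\textstyle\sum_i\mu_iG_i\big)B_\theta,\
\mu_0,\ldots,\mu_3\Big).
\end{align*}
Then $\|A(\theta,\mu)\|\le16\|\mu\|_\infty$. For $\mu$ in the unit simplex, $A$
is $8$-Lipschitz in $\theta$. The eigenvalues of $A$ have period $\pi$ in
$\theta$.

The next lemma combines piecewise approximation of algebraic functions, in the
manner of Yomdin \cite{Yom08}, with rational weights that cluster geometrically,
an idea that goes back to Newman \cite{New64}.

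\begin{lemma}\label{lem:poly}
Let $\eta>0$. Suppose that for each $\theta$ there is $\mu$ with
$\sum_i\mu_i=1$ and $A(\theta,\mu)\succeq2\eta I$. Then there are binary forms
$\tau=(\tau_0,\ldots,\tau_3)$ of a common positive even degree
$D=O(n^6\log^3(n/\eta))$ such that
$A(\theta,\tau(\cos\theta,\sin\theta))\succ0$ for all $\theta$.
\end{lemma}

\begin{proof}
Note that $\eta\le1/8$. We first work in the coordinate $t=\tan\theta$.

{\em Step 1: an algebraic solution.} Let $\mu(t)$ maximize
$\log\det(A(\theta,\mu)-\eta I)$ subject to $\sum_i\mu_i=1$ and
$A(\theta,\mu)\succ\eta I$. The terms $\log(\mu_i-\eta)$ make the Hessian
negative definite. So $\mu(t)$ is unique and analytic on $\R$, with entries in
$[0,1]$.

The function $(1+t^2)\det(A(\theta,\mu)-\eta I)$ is a polynomial in $(t,\mu)$
of degree at most $n+6$. After eliminating $\mu_0$, the point $\mu(t)$ is thus
a nondegenerate solution of three equations of degree at most $n+5$. By
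B\'ezout's inequality, each entry $\varphi=\mu_i$ satisfies an irreducible
equation $P(t,\varphi(t))=0$ of degree at most $e:=(n+5)^3$.

Let $\nu:=\lceil\log_2(32/\eta)\rceil$. Implicit differentiation and induction
give $P_\varphi^{\,2j-1}\varphi^{(j)}=P_j(t,\varphi)$, where $P_\varphi$ is the
partial derivative and $\deg P_j\le(2j-1)e$. By B\'ezout's theorem,
$\varphi^{(\nu+1)}$ either vanishes identically or has at most $(2\nu+1)e^2$
zeros. Hence there is a set $T$ of $O(\nu n^6)$ points such that each
$\mu_i^{(\nu)}$ is monotone on each interval of $\R\setminus T$.

{\em Step 2: local polynomial solutions.} For $t_0\in\R$, let
\[
\rho:=\min\{1,\operatorname{dist}(t_0,T)\},\qquad
\omega(t_0):=\max\{\eta,\rho\}/72 .
\]
We claim that some polynomial vector $\pi$ of degree less than $\nu$ satisfies
\begin{equation}\label{equ:local}
A(\theta,\pi(t))\succeq\tfrac\eta2I,\qquad \|\pi(t)\|_\infty\le2
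\qquad\text{for }|t-t_0|\le3\omega(t_0).
\end{equation}
If $\rho<\eta$, the constant $\mu(t_0)$ works by the Lipschitz bound. Otherwise,
let $|t-t_0|\le\rho/2$, and take $\nu$th differences of $\mu_i$ with step
$\rho/(2\nu)$ on each side of $t$. They yield a point on each side at which
$|\mu_i^{(\nu)}|\le(4\nu/\rho)^\nu$. By monotonicity, the same bound holds at
$t$. So for $|t-t_0|\le\rho/24$, the Taylor polynomial of degree $\nu-1$ has
error at most
\[
(4\nu/\rho)^\nu(\rho/24)^\nu/\nu!\le2^{-\nu}\le\eta/32
\]
in each entry. This proves (\ref{equ:local}).

Starting from $t_1=-1$, set $t_{j+1}:=t_j+\omega(t_j)$ until $[-1,1]$ is
covered. Since $\omega$ is $1/72$-Lipschitz, the number of steps is at most
$2\int_{-1}^2dt/\omega(t)=O((1+|T|)\log(1/\eta))$. Repeat Steps 1 and 2 in the
coordinate $\cot\theta$. Together, the two coordinates cover all $\theta$ by
$S=O(n^6\log^2(1/\eta))$ pieces, with centers $t_j$ and polynomials $\pi^j$.

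{\em Step 3: gluing.} In the coordinate $t$ of piece $j$, let
$s_j:=(t-t_j)/\omega(t_j)$. For an integer $k\ge\nu$, define
\[
\hat\mu:=\sum_{j=1}^S(1+s_j^2)^{-k}\pi^j .
\]
Each term is a quotient of binary forms of degree $2k$ in
$(\cos\theta,\sin\theta)$, with a positive definite denominator.

Fix $\theta$. By (\ref{equ:local}), the terms with $|s_j|\le3$ contribute
positive semidefinite matrices to $A(\theta,\hat\mu)$. At least one has
$|s_j|\le1$ and contributes at least $2^{-k-1}\eta I$. If $|s_j|>3$, then
Chebyshev's bound on the growth of polynomials gives
$\|\pi^j\|_\infty\le2|s_j|^\nu$. The contribution of such a term therefore has
norm at most $32\cdot10^{\nu/2-k}$, also when $s_j=\infty$. Hence
$A(\theta,\hat\mu)\succ0$ as soon as $5^k>64\,S\,10^{\nu/2}/\eta$. This holds
for some $k=O(\log(n/\eta))$. Clearing denominators gives $\tau$ with $D=2kS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:sos}]
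Let $G_i$ be the matrix of the homogenization of $\phi_i$ in the variable
$\zeta=(x_0,x)$. We have $|\gamma|\le3$. Feasibility gives $a\le3$. Also
$a\ge-3$, since otherwise $q\le0$ is redundant and Lemma \ref{lem:sphere} shows
that there is no gap. So $\|G_i\|\le4$.

The function $u$ is constant along $d$, while $v$ is not, and $u(\bar y)\ne0$
because $N(\bar p,\bar y)\succ0$. So $u$ and $v$ are linearly independent.
Choose the basis so that $\alpha:=b_1^T\zeta$ and $\beta:=b_2^T\zeta$ span their
homogenizations.

Fix $\theta$, and let $Z\succeq0$ have trace one and range inside that of
$B_\theta$. We claim that $G_i\bullet Z>\epsilon/3$ for some $i$. If not, then
$G_1\bullet Z=1-2Z_{00}$ gives $Z_{00}\ge1/3$. Write
\[
Z/Z_{00}=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}.
\]
Then $\Phi(x,X)\in K_\epsilon$. Since $\bar p\in K_\epsilon$ as well,
Proposition \ref{pro:average} gives $M_d(x,X)\succ0$. But a nonzero combination
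of $u$ and $v$ vanishes on the range of $B_\theta$, so $M_d(x,X)$ is singular.
This proves the claim.

By the minimax theorem, some $\mu$ in the unit simplex satisfies
$B_\theta^T(\sum_i\mu_iG_i)B_\theta\succeq\frac\epsilon3I$. Mix $\mu$ with the
center of the simplex, giving the center weight $\epsilon/30$. The resulting
vector satisfies $A(\theta,\mu)\succeq\frac{\epsilon}{120}I$. So Lemma
\ref{lem:poly} applies with $\eta=\epsilon/240$. We scale $\tau$ so that
$A(\theta,\tau)\succeq I$ for all $\theta$. The forms $\tau_i$ are positive and
hence are sums of squares.

For all $t\in\R$, the matrix polynomial
\[
B(1,t)^T\Big(\sum_i\tau_i(1,t)\,G_i-(1+t^2)^{D/2}I\Big)B(1,t)
\]
is positive semidefinite. Every such univariate matrix polynomial equals
$C(t)^TC(t)$ for a real matrix polynomial $C$; see \cite{CLR80}. The diagonal
entries show that the first column of $C$ has degree at most $D/2+1$ and that
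the others have degree at most $D/2$. Now set $t=\beta/\alpha$, note that
$\zeta=B(1,t)(\alpha,b_3^T\zeta,\ldots,b_{n+1}^T\zeta)^T$, and multiply by
$\alpha^D$. At $\zeta=(1,x)$, with $\rho:=\alpha^2+\beta^2$, we obtain
$\sum_i\tau_i\phi_i-\rho^{D/2}(1+\|x\|^2)\in\mathcal S_D$. Thus
\begin{equation}\label{equ:c1}
\sum_i\tau_i(\alpha,\beta)\,\phi_i-\rho^{D/2}\in\mathcal S_D .
\end{equation}

It remains to handle the points where $\rho=0$. The matrix
$\sum_i\tau_i(1,0)G_i$ is positive definite on the subspace $\alpha=\beta=0$. By
Finsler's lemma and scaling, there are constants $\mu_i\ge0$ and $\chi>0$ with
$\sum_i\mu_iG_i+\chi(b_1b_1^T+b_2b_2^T)\succeq2I$. Hence
\begin{equation}\label{equ:c2}
\sum_i\mu_i\phi_i+\chi\rho-2\in\mathcal S_D .
\end{equation}
Finally, $s^{D/2}-s+1$ is nonnegative for $s\ge0$. So it is a sum of squares
plus $s$ times a sum of squares, with both terms of degree at most $D/2$.
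Therefore
\begin{equation}\label{equ:c3}
(\chi\rho)^{D/2}-\chi\rho+1\in\mathcal S_D .
\end{equation}
Adding $\chi^{D/2}$ times (\ref{equ:c1}) to (\ref{equ:c2}) and (\ref{equ:c3})
gives (\ref{equ:cert}) with $\sigma_i=\mu_i+\chi^{D/2}\tau_i$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the Shor relaxation of (\ref{equ:main}) is one scalar
equation away from being exact, and that its own optimal solution identifies
the equation. This gives a description of the lifted convex hull by one round
of disjunctions. For normalized data and a tolerance $\epsilon$, it also gives
a relaxation with $O(\epsilon^{-1/2})$ pieces and sum-of-squares certificates
of size polynomial in $n$ and $\log(1/\epsilon)$.

Our results do not provide a single SDP representation of $\G$, since the minor
is nonconvex and depends on the objective. They also do not cover an SOC
constraint whose squared form adds a second sheet inside the hollow ball. The
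degree bound of Theorem \ref{the:sos} has not been optimized and is too large
for direct computation. The relaxation of Theorem \ref{the:rlt} is the natural
candidate for numerical tests, which we have not carried out.

Two questions seem most interesting. The first is whether the degree in
Theorem \ref{the:sos} can be made an absolute constant when the multipliers may
depend on all of $x$. The second is whether, for any fixed number of quadratic
constraints, a bounded number of successive pencils closes the gap.

\end{document}
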